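\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\lev}{lev}

\title{Beyond Distal Interference: Only Lookup Tables Learn in Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner meets its data one task at a time, and it suffers catastrophic interference when later tasks undo earlier ones. Lookup tables are immune, but their size is exponential in the input dimension. Van Deventer and Bosman showed that non-zero gradients that are exactly orthogonal at distant inputs force exponential size, and conjectured that no polynomial-size model learns continually by gradient descent alone. This study proves a worst-case form of that conjecture without any orthogonality assumption. Take any model with $p$ parameters, linearised at its initialisation, and any input distribution. Then one of two alternatives holds. In the first, the parameter gradient lies within $\varepsilon$ of one of $\mathrm{poly}(p/\varepsilon)$ fixed vectors on all but an $\varepsilon$ fraction of the inputs, so the model is essentially a small lookup table. In the second, there is a target that joint training learns in polynomial time, and an arrangement of the same data into tasks, such that the tasks are fitted in turn and yet $99\%$ of the initial loss remains at the end. Consequently, a model that represents the $n$ coordinate functions with polynomially bounded weights needs $2^{\Omega(n)}$ parameters to learn in every order. The result extends to stochastic gradient descent, to pseudo-rehearsal, and to smooth non-linear models with targets near the initialisation.
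\end{abstract}

\section{Introduction}

In continual learning, a model is trained on a sequence of tasks and is expected to perform well on all of them afterwards. Artificial neural networks (ANNs) often fail at this even when they learn the shuffled union of the tasks with ease. The failure is known as catastrophic interference \citep{mccloskey,french}. It can be reduced by changing the training procedure, for example with pseudo-rehearsal \citep{robins}. A long-standing hope is that it can instead be removed by changing the \textbf{model}, since a lookup table trained with plain gradient descent is indifferent to the order of its tasks.

\citet{vdb} examined this hope through the geometry of parameter gradients. They call a model \textit{max-distal orthogonal} if its gradients at two inputs are orthogonal whenever the inputs differ by more than $1/z$ in some coordinate. They proved that such a model on $[0,1]^n$ needs on the order of $z^n$ parameters if its gradient never vanishes. They also built spline models with a weaker guarantee, observed that these still forget, and conjectured that every polynomial complexity model needs augmented data or training. Their theorem does not imply the conjecture, because orthogonality is only a \textit{sufficient} condition for memory retention. Gradients can be made nearly orthogonal with very few parameters, and a model could conceivably retain its memory by some unrelated mechanism.

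Other known obstructions leave this possibility open. \citet{evron22} constructed linear regression tasks on which forgetting is almost total, by letting consecutive tasks rotate slowly. There the adversary chooses the features, so the construction does not say whether better features would help. \citet{shumailov} showed experimentally that reordering a fixed data set can prevent standard ANNs from learning. \citet{knoblauch} and \citet{chen} proved memory lower bounds for continual learners, which say roughly that the earlier tasks must be stored. None of these results identifies the architectures that are safe.

This study proves that the lookup table is essentially the only one. Theorem~\ref{thm:main} states that, for every input distribution, a model either is close to a lookup table with polynomially many cells or forgets almost everything under some ordering of the data. The adversary does not change the model, the inputs, or the total training time that any input receives, and all labels are exactly representable. The exponential size bound of \citet{vdb} is thereby derived from the requirement to learn continually, up to a constant factor in the exponent (Corollaries~\ref{cor:distal} and~\ref{cor:coordinates}). The same bound holds for pseudo-rehearsal, which succeeded in their two-dimensional experiment (Corollary~\ref{cor:pseudo}).

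The proof drags the error vector through half a turn while keeping its length. Dragging a vector by slowly changing projections is an old idea \citep{aharonov}, and it underlies the example of \citet{evron22}. The new ingredient is a proof that \textit{every} distribution of gradients, other than a clustered one, contains the inputs needed to do so.

As in \citet{vdb} and \citet{doan}, the analysis uses the linearisation of the model at its initial parameters \citep{jacot}. It is exact for models that are linear in their parameters, and it transfers to all smooth models for targets near the initialisation (Corollary~\ref{cor:nonlinear}). The order and the target are worst-case. Some restriction of this kind is needed, since long random orderings are benign \citep{evron26}.

\section{Preliminaries}
\label{sec:preliminaries}

Let $f(\theta,x)$ be a scalar model with parameters $\theta\in\R^p$ and initialisation $\theta_0$, and let the inputs have distribution $\mu$. The \textit{feature vector} of an input is $\phi(x)=\nabla_\theta f(\theta_0,x)$. The output is scaled so that $\E\lVert\phi\rVert^2\le1$, and $H=\E[\phi\phi^\top]$. The symbol $\mu$ also denotes the law of $\phi$, and $\preceq$ denotes the positive semidefinite order.

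\begin{definition}[tangent model]
The tangent model is $f(\theta_0,x)+(\theta-\theta_0)\cdot\phi(x)$. Labels are produced by the same model at target parameters $\theta^*$. The \textbf{error} is $e=\theta-\theta^*$, the residual at $x$ is $e\cdot\phi(x)$, and the loss is $L(e)=\E(e\cdot\phi)^2=e^\top He$.
\end{definition}

\begin{definition}[task sequence]
A task sequence consists of measurable functions $w_1,\dots,w_T\ge0$ of the input with $\sum_kw_k=1$. Task $k$ has mass $m_k=\E w_k$, input distribution $w_k\mu/m_k$, and matrix $A_k=\E[w_k\phi\phi^\top]$. Out of a total training time $t$, it receives time $m_kt$. \textbf{Joint training} is the case $T=1$.
\end{definition}

\begin{remark}
A task sequence only reorders the data stream: an input $x$ is sent to task $k$ with probability $w_k(x)$. If the input distribution has no atoms, then the tasks can be taken to be disjoint regions of the domain with the same $m_k$ and $A_k$ (Lemma~\ref{lem:ranges}).
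\end{remark}

\begin{definition}[admissible rule]
A training rule is admissible if task $k$ maps the error $e_{k-1}$ to $e_k=U_ke_{k-1}$, where $U_k=h_k(tA_k)$ and
$$
\max(0,1-s)\le h_k(s)\le\frac1{1+s}
$$
on the spectrum of $tA_k$. The function $h_k$ may depend on $t$ and on the task, but not on the position of the task or on the error. The whole sequence acts by $P=U_T\cdots U_1$.
\end{definition}

Gradient flow on half the mean squared error has $h(s)=e^{-s}$. Gradient descent with $r\ge\lVert tA_k\rVert$ equal steps has $h(s)=(1-s/r)^r$. Exact minimisation with a quadratic penalty on the change of parameters has $h(s)=1/(1+s)$. All three are admissible.

\begin{proposition}[tasks are fitted]
\label{prop:energy}
Every admissible rule satisfies $0\preceq U_k\preceq I$ and
\begin{equation}
\label{eq:energy}
I-U_k\preceq tA_k,\qquad I-U_k\preceq I-U_k^2,\qquad 2t\,U_kA_kU_k\preceq I-U_k^2 .
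\end{equation}
Consequently $\sum_ke_k^\top A_ke_k\le\lVert e_0\rVert^2/(2t)$.
\end{proposition}

\begin{proof}
The matrix inequalities follow from $0\le h\le1$, $1-h\le s$ and $(1+2s)h^2\le1$. The last one gives $2t\,e_k^\top A_ke_k\le\lVert e_{k-1}\rVert^2-\lVert e_k\rVert^2$, which telescopes.
\end{proof}

Thus, for a unit initial error, the mass-weighted average loss on each task \textit{just after it is trained} is at most $1/(2t)$. In particular, joint training ends with loss at most $1/(2t)$.

\begin{definition}[catastrophic model]
\label{def:catastrophic}
A model is \textbf{$(\gamma,M)$-catastrophic} if the following holds for every admissible rule and every $t\ge M$. There are a sequence of at most $\lceil400\sqrt t/\gamma\rceil$ tasks and a unit vector $e_0$ such that
$$
L(e_0)\ge1/M\qquad\text{and}\qquad L(Pe_0)\ge(1-\gamma)\,L(e_0).
$$
\end{definition}

\begin{remark}
The first inequality ensures that the target is easy: joint training leaves at most a fraction $M/(2t)$ of the initial loss. The second says that sequential training on the same data leaves a fraction $1-\gamma$, however large $t$ is.
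\end{remark}

\begin{definition}[approximate lookup table]
A model is an \textbf{$(M,\varepsilon)$-lookup table} if there is a set of at most $M$ vectors such that, with probability at least $1-\varepsilon$, the feature vector $\phi(x)$ is within distance $\varepsilon$ of one of them.
\end{definition}

In such a model, every function $u\cdot\phi$ is within $\varepsilon\lVert u\rVert$ of a function that is constant on $M$ fixed cells, outside a set of probability $\varepsilon$. To that accuracy, the model can be replaced with a true lookup table that has one parameter per cell. For a true lookup table the matrices $A_k$ are diagonal, so gradient flow gives $P=e^{-tH}$ for every task sequence, exactly as in joint training.

\section{Training Without Learning}
\label{sec:steering}

Suppose that $\phi$ is uniform on the unit circle and that inputs are fitted in order of angle, in steps of $\pi/T$. The error stays orthogonal to the current input. After $T$ steps it has turned from $e_0$ to $-\cos^T(\pi/T)\,e_0$, which tends to $-e_0$. Every direction has been fitted, and the loss is almost unchanged.

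This section extends the example to general features. A half turn changes the sign of every residual, so every input can be presented at a moment when its residual is zero. Most of the data is disposed of in this way. The remaining data must drive the rotation, which requires inputs that have small residuals and whose features span the direction of motion.

\begin{definition}[steering cost]
Let $\mathcal B_\Lambda=\{\E[\omega\phi\phi^\top]:0\le\omega\le\Lambda\}$, where $\omega$ ranges over measurable functions. The cost of moving an error $g$ with velocity $v$ is
$$
\cost_\Lambda(g,v)=\min_{B\in\mathcal B_\Lambda}\Big(g^\top Bg+v^\top(I+B)^{-1}v\Big).
$$
A model is \textbf{$(\eta,\Lambda)$-steerable} if there is a non-zero centred Gaussian law on $\R^p$ such that two independent samples $g,v$ satisfy $\E\cost_\Lambda(g,v)\le\eta^2\,\E\lVert g\rVert^2$.
\end{definition}

The minimum exists by Lemma~\ref{lem:ranges}. The next proof is an energy argument of the kind used for subspace correction methods \citep{xu}.

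\begin{lemma}[half turn]
\label{lem:turn}
Let $g,v\in\R^p$, $T\ge1$ and $t\ge\Lambda\ge1$. Put $\rho^2=\lVert g\rVert^2+\lVert v\rVert^2$ and
$$
g_k=g\cos\tfrac{k\pi}T+v\sin\tfrac{k\pi}T,\qquad v_k=-g\sin\tfrac{k\pi}T+v\cos\tfrac{k\pi}T,\qquad \chi=\frac1T\sum_{k=1}^T\cost_\Lambda(g_k,v_k).
$$
There is a sequence of $T$ tasks for which every admissible rule satisfies
$$
\lVert Pg+g\rVert\le5\sqrt\chi+9\rho\sqrt t/T .
$$
\end{lemma}

\begin{proof}
Let $B_k=\E[\omega_k\phi\phi^\top]$ attain $\cost_\Lambda(g_k,v_k)$. For each input, the function $s\mapsto(g\cos s+v\sin s)\cdot\phi$ has a zero in $(0,\pi]$. Assign the input to the set $Z_k$ for the least $k$ such that there is a zero in $((k-1)\pi/T,k\pi/T]$. Then $|g_k\cdot\phi|\le\pi\rho\lVert\phi\rVert/T$ on $Z_k$. Define
$$
w_k=\frac{\omega_k}{tT}+\Big(1-\sum_l\frac{\omega_l}{tT}\Big)\one_{Z_k}.
$$
This is a task sequence because $t\ge\Lambda$. It satisfies
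\begin{equation}
\label{eq:tasks}
tA_k\succeq B_k/T,\qquad\sum_kt\,g_k^\top A_kg_k\le\chi+\pi^2\rho^2t/T^2 .
\end{equation}

Fix a unit vector $y_T$ and define $y_{k-1}=U_ky_k$. Then $\sum_ky_k^\top(I-U_k^2)y_k\le1$ by telescoping. Since $y_0=P^\top y_T$, $g_0=g$ and $g_T=-g$,
$$
y_T\cdot(Pg+g)=-\sum_ky_k^\top(I-U_k)g_k-\sum_ky_{k-1}\cdot(g_k-g_{k-1}).
$$
By the Cauchy--Schwarz inequality and Equations~\eqref{eq:energy} and~\eqref{eq:tasks}, the first sum has absolute value at most
$$
\Big(\sum_ky_k^\top(I-U_k^2)y_k\Big)^{1/2}\Big(\sum_kt\,g_k^\top A_kg_k\Big)^{1/2}\le\sqrt\chi+\pi\rho\sqrt t/T .
$$
In the second sum, $g_k-g_{k-1}=\sin(\pi/T)v_k+(1-\cos(\pi/T))g_k$. The terms in $g_k$ contribute at most $\pi^2\rho/(2T)$. Equations~\eqref{eq:energy} and~\eqref{eq:tasks} also give $\frac1T\sum_ky_{k-1}^\top(I+B_k)y_{k-1}\le\frac32$. Hence the terms in $v_k$ contribute at most
$$
\pi\sqrt{3/2}\,\Big(\frac1T\sum_kv_k^\top(I+B_k)^{-1}v_k\Big)^{1/2}\le4\sqrt\chi .
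$$
Adding these bounds and maximising over $y_T$ proves the lemma.
\end{proof}

Lemma~\ref{lem:turn} controls the parameters rather than the loss, and $H$ may be badly conditioned. The gap is closed by observing that reversing the task sequence transposes $P$.

\begin{proposition}[steerable models forget]
\label{prop:forget}
An $(\eta,\Lambda)$-steerable model with $0<\eta<1/400$ and $\Lambda\ge1$ is $(400\eta,\,4p^2\Lambda)$-catastrophic.
\end{proposition}

\begin{proof}
Let $t\ge\Lambda$ and $T=\lceil\sqrt t/\eta\rceil$. Draw $g,v$ from the Gaussian law, and let $\mathcal E$ be the bound in Lemma~\ref{lem:turn}. Each pair $(g_k,v_k)$ has the same law as $(g,v)$, so
\begin{equation}
\label{eq:typical}
\E\,\mathcal E^2\le(5+9\sqrt2)^2\eta^2\,\E\lVert g\rVert^2\le324\,\eta^2\,\E\lVert g\rVert^2 .
\end{equation}
Every $B\in\mathcal B_\Lambda$ satisfies $B\preceq\Lambda H$, so also $\E\,g^\top(I+\Lambda H)^{-1}g\le\eta^2\E\lVert g\rVert^2$. Some outcome therefore gives a task sequence and, after normalisation, a unit vector $g$ with
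$$
\lVert Pg+g\rVert^2+g^\top(I+\Lambda H)^{-1}g\le325\,\eta^2 .
$$
Let $\mathcal H$ be the span of the eigenvectors of $H$ with eigenvalue at least $1/\Lambda$. The distance from $g$ to $\mathcal H$ is at most $\sqrt{650}\,\eta$. Projecting onto $\mathcal H$ and normalising gives a unit vector $\hat g\in\mathcal H$ with $\lVert P\hat g+\hat g\rVert\le100\eta$.

Take a singular value decomposition $P=\sum_i\sigma_iu_i'u_i^\top$, and put $r_i=|u_i\cdot\hat g|\,|u_i'\cdot\hat g|$. Then $\sigma_i\le1$, $\sum_ir_i\le1$ and $\sum_i\sigma_ir_i\ge1-100\eta$. It follows that the indices with $\sigma_i\ge1-200\eta$ have total weight $\sum r_i\ge1/2$. One of them has $r_i\ge1/(2p)$. Both $u_i$ and $u_i'$ then have a component of length at least $1/(2p)$ in $\mathcal H$, so both have loss at least $1/(4p^2\Lambda)$.

If $L(u_i')\ge L(u_i)$, take $e_0=u_i$. Then $L(Pe_0)=\sigma_i^2L(u_i')\ge(1-400\eta)L(e_0)$. Otherwise take $e_0=u_i'$ and reverse the tasks, which replaces $P$ with $P^\top$.
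\end{proof}

A first application concerns the most natural way around the theorem of \citet{vdb}, which is to accept \textit{nearly} orthogonal gradients.

\begin{proposition}[nearly orthogonal codes]
\label{prop:codes}
Suppose that $\lVert\phi\rVert=1$ and $H=I/p$. Let $\kappa=p\,\E(\phi\cdot\phi')^4$, where $\phi'$ is an independent copy of $\phi$. Then the model is $(4\kappa^{1/4},2p/\kappa)$-steerable with the standard Gaussian law.
\end{proposition}

\begin{proof}
Note that $\kappa\le p\,\E(\phi\cdot\phi')^2=1$. Let $\Delta=\sqrt\kappa$, and let $q\ge\Delta/2$ be the standard Gaussian measure of $[-\Delta,\Delta]$. Given $g$, put
$$
D=\frac pq\,\E_\phi\big[\one\{|g\cdot\phi|\le\Delta\}\,\phi\phi^\top\big],\qquad B=D/\Delta\in\mathcal B_{2p/\kappa}.
$$
Then $\E\,g^\top Bg\le p\Delta$ and $\E D=I$. By Lemma~\ref{lem:gebelein}, the indicators at $\phi$ and $\phi'$ have covariance at most $q(\phi\cdot\phi')^2$. Hence $\E\lVert D-I\rVert_F^2\le p\kappa/q\le2p\Delta$. For $s\ge0$ one has $1/(1+s/\Delta)\le2\Delta+4(s-1)^2$, so $\E\tr(I+B)^{-1}\le10p\Delta$. The expected cost is at most $11p\Delta$, while $\E\lVert g\rVert^2=p$.
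\end{proof}

\begin{remark}
Suppose that the inputs are uniform on $z^n$ grid points whose features have pairwise overlap at most $\varrho$ in absolute value. Then $\kappa\le\varrho^2+p/z^n$. If $\varrho$ and $p/z^n$ are small, Equation~\eqref{eq:typical} shows that a \textit{typical} Gaussian error is nearly negated by some ordering. Within this class, avoiding catastrophic interference requires a constant fraction of the $z^n$ parameters of a lookup table.
\end{remark}

\section{Limits of Order-Independent Learning}
\label{sec:limits}

The assumptions of Proposition~\ref{prop:codes} can be removed entirely.

\begin{theorem}
\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$ and $M=(p/\varepsilon)^C$. Under any input distribution, every model with $p$ parameters is an $(M,\varepsilon)$-lookup table or is $(\gamma,M)$-catastrophic.
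\end{theorem}

In other words, \textbf{a model that learns its own targets in every order is approximately a lookup table with polynomially many cells}. No smoothness, sparsity or conditioning of the features is assumed.

The difficulty is that general features may be clustered at some scales and spread out at others. The following lemma isolates one useful scale. It is proved in Appendix~\ref{app:cells}.

\begin{lemma}[shared cells]
\label{lem:cells}
There is an absolute constant $C_0\ge1$ such that, for every integer $J\ge1$ and every $\zeta\in(0,1)$, some $C_1=C_1(J,\zeta)$ has the following property. Let $\varepsilon\in(0,1/2]$ and $M_0=(p/\varepsilon)^{C_1}$, and suppose that the model is not an $(M_0,\varepsilon)$-lookup table. Then there are a Borel set $Y\subset\R^p$, a centre $c\in\R^p$, a scale $\tau\in(0,M_0]$ and an integer $d\ge1/\zeta$. For each $i\le J$ there are also a probability measure $\nu_i\le M_0\mu$ on $Y$, an orthogonal projection $\Pi_i$ of rank $d$, and a vector $q_i$. With $\psi=\phi-c$ and $\Sigma_i=\int\psi\psi^\top d\nu_i$, they satisfy:
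\begin{enumerate}[label=\textup{(P\arabic*)},itemsep=1pt]
\item $\lVert\Pi_i\phi\rVert^2\le C_0d/\tau$ for all $\phi\in Y$.
\item The range of $\Pi_i$ lies in the span of the eigenvectors of $\tau\Sigma_i$ with eigenvalue at least $1/C_0$.
\item $\log\det\big(I+\tau\int\psi\psi^\top d\nu\big)\le C_0d\,s^{3/4}$ for every $s\ge1$ and every measure $\nu$ on $Y$ of mass at most $s$.
\item $\lVert q_i\rVert^2\le\zeta\tau$, and $|q_i\cdot\phi-\one\{i=j\}|\le\zeta$ for $\nu_j$-almost every $\phi$.
\end{enumerate}
\end{lemma}

The measures $\nu_i$ are called cells. By (P4), the residual on each cell can be shifted independently with a very small change of parameters. By (P2), each cell spans $d$ directions. By (P3), the number of directions grows sublinearly as cells are added, so the cells must \textit{share} directions, unlike the cells of a lookup table. The proof below uses random shifts to give a different thin slice of each cell a small residual. Together, these slices span almost all of the shared directions.

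\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\gamma/400$. Let $a$, $K$, $m$ and $1/\Delta$ be positive integers, and let $\zeta\in(0,1)$. These are fixed at the end as functions of $\eta$. Apply Lemma~\ref{lem:cells} with $J=m/\Delta$. If the model is an $(M_0,\varepsilon)$-lookup table, there is nothing to prove. Otherwise let $\bar\Pi=\frac1J\sum_i\Pi_i$, and define the Gaussian vector
$$
g=b+\sum_{i=1}^Jo_iq_i,\qquad b\sim\mathcal N\Big(0,\frac\tau{C_0d}\bar\Pi\Big),\qquad o_i\sim\mathcal N(0,1),
$$
with $b,o_1,\dots,o_J$ independent. Then $\E\lVert g\rVert^2\ge\tau/C_0$. By (P1), $b\cdot\phi$ has variance at most $1$ for every $\phi\in Y$.

Partition $[-K,K)$ into half-open intervals $I_r$ of length $\Delta$, and let
$$
D_{i,r}=a\tau\int\one\{b\cdot\phi\in I_r\}\,\phi\phi^\top d\nu_i .
$$
Select slice $r$ of cell $i$ if $-o_i\in I_r$, and put $D_i=D_{i,r}$. If no slice is selected, put $D_i=0$. Each slice is selected with probability between $\varphi(K)\Delta$ and $\Delta$, where $\varphi$ is the standard normal density. Let $B_i=D_1+\dots+D_i$ and $B=B_J$. Then $B\in\mathcal B_\Lambda$ for $\Lambda=aJM_0^2$.

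\medskip\noindent\textit{Step 1: the selected residuals are small.}
On the selected slice of cell $i$,
$$
|g\cdot\phi|\le\Delta+\Big|\sum_lo_l\big(q_l\cdot\phi-\one\{l=i\}\big)\Big| .
$$
By (P4), the last sum has variance at most $J\zeta^2$. Each point of a cell is selected with probability at most $\Delta$. Therefore
\begin{equation}
\label{eq:residual}
\E\,g^\top Bg\le2a\tau J(\Delta^3+J\zeta^2)=2a\tau(m\Delta^2+J^2\zeta^2).
\end{equation}

\noindent\textit{Step 2: removing the centre.}
Let $\Pi$ be the orthogonal projection onto $c^\perp$. For $X\succeq0$ define
$$
F(X)=\log\det(I+\Pi X\Pi),\qquad G(X)=\Pi(I+\Pi X\Pi)^{-1}\Pi .
$$
Since $\Pi\phi=\Pi\psi$, neither changes when $\phi\phi^\top$ is replaced with $\psi\psi^\top$. One has
$$
v^\top G(X)v=\max_{y\perp c}\big(2v\cdot y-y^\top(I+X)y\big),
$$
and the unconstrained maximum is $v^\top(I+X)^{-1}v$. Thus $G$ is decreasing, and $(I+X)^{-1}-G(X)$ is positive semidefinite with rank and norm at most $1$.

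\medskip\noindent\textit{Step 3: one slice of each cell is nearly as good as a whole cell.}
Let $\bar D_i=\sum_rD_{i,r}$. Monotonicity of $G$ and Lemma~\ref{lem:logdet}, applied on $c^\perp$, give
\begin{align*}
\tr\Pi_iG(B)&\le\tr\Pi_iG(B_{i-1})\\
&\le\tr\Pi_iG(\bar D_i)+\tr\big(G(B_{i-1})-G(B_{i-1}+\bar D_i)\big)\\
&\le\tr\Pi_iG(\bar D_i)+\sum_r\big(F(B_{i-1}+D_{i,r})-F(B_{i-1})\big)\\
&\le\tr\Pi_iG(\bar D_i)+\frac{\E\big[F(B_i)-F(B_{i-1})\mid b,o_1,\dots,o_{i-1}\big]}{\varphi(K)\Delta}.
\end{align*}
The selected slices have expected total mass at most $J\Delta=m$. By (P3) and Jensen's inequality, $\E F(B)\le C_0d(1+am)^{3/4}$. Taking expectations and averaging over $i$ makes the last terms telescope:
\begin{equation}
\label{eq:telescope}
\E\tr\bar\Pi G(B)\le\frac1J\sum_i\E\tr\Pi_iG(\bar D_i)+\frac{C_0d(1+am)^{3/4}}{\varphi(K)m}.
\end{equation}

\noindent\textit{Step 4: a whole cell spans its directions.}
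Let $\Sigma_i''$ be the contribution to $\Sigma_i$ of the points with $b\cdot\phi\notin[-K,K)$. Chebyshev's inequality gives $\E\Sigma_i''\preceq\Sigma_i/K^2$. Put
$$
W=I+a\tau\Sigma_i,\qquad W'=W-a\tau\Sigma_i''\succeq I,\qquad X=a\tau W^{-1/2}\Sigma_i''W^{-1/2}.
$$
By Step 2, $G(\bar D_i)\preceq W'^{-1}$. By (P3),
$$
\E\tr X\le K^{-2}\tr(I-W^{-1})\le K^{-2}\log\det W\le C_0d\,a^{3/4}/K^2 .
$$
Let $X_+$ be the spectral part of $X$ with eigenvalues above $1/2$. It has rank at most $2\tr X$, and $W''=W'+W^{1/2}X_+W^{1/2}\succeq W/2$. The matrix $W'^{-1}-W''^{-1}$ is positive semidefinite, with norm at most $1$ and rank at most $2\tr X$. Together with (P2), this gives
\begin{equation}
\label{eq:cell}
\E\tr\Pi_iG(\bar D_i)\le2\tr\Pi_iW^{-1}+2\,\E\tr X\le C_0d\Big(\frac2a+\frac{2a^{3/4}}{K^2}\Big).
\end{equation}

\noindent\textit{Step 5: choosing the constants.}
Let $v$ be an independent copy of $g$. By Step 2 and (P4),
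$$
\E\,v^\top(I+B)^{-1}v\le\frac\tau{C_0d}\big(1+\E\tr\bar\Pi G(B)\big)+J\zeta\tau .
$$
Combining this with Equations~\eqref{eq:residual}--\eqref{eq:cell} and $d\ge1/\zeta$ yields
$$
\frac{\E\cost_\Lambda(g,v)}\tau\le\frac2a+\frac{2a^{3/4}}{K^2}+\frac{(1+am)^{3/4}}{\varphi(K)m}+2am\Delta^2+\big(2aJ^2\zeta^2+(J+1)\zeta\big).
$$
Choose $a$, $K$, $m$, $\Delta$ and $\zeta$, in that order, so that each of the five terms is at most $\eta^2/(5C_0)$. This is possible because $C_0$ does not depend on $J$ or $\zeta$. The model is then $(\eta,\Lambda)$-steerable, and Proposition~\ref{prop:forget} shows that it is $(\gamma,4p^2aJM_0^2)$-catastrophic. Since $p/\varepsilon\ge2$, a large enough $C=C(\gamma)$ makes $M\ge4p^2aJM_0^2$. Both alternatives of the theorem persist when $M$ increases.
\end{proof}

\section{Polynomial Complexity Models}
\label{sec:models}

In this section $\gamma\in(0,1/10]$ is fixed, and $C$ is the constant of Theorem~\ref{thm:main}.

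\subsection{Exponential Size}

Let the inputs be uniform on $[0,1]^n$. The first corollary replaces distal orthogonality with the requirement that the model merely \textit{distinguishes} distant inputs.

\begin{corollary}[distal separation]
\label{cor:distal}
Let $\varepsilon\in(0,1/2]$ and $M=(p/\varepsilon)^C$. Suppose that
$$
\max_i|x_i-x_i'|>1/z\implies\lVert\phi(x)-\phi(x')\rVert>2\varepsilon .
$$
Then the model is $(\gamma,M)$-catastrophic unless $p\ge\varepsilon\,(z^n/2)^{1/C}$.
\end{corollary}

\begin{proof}
The inputs whose features lie in a ball of radius $\varepsilon$ fit in a cube of side $1/z$. An $(M,\varepsilon)$-lookup table therefore has $Mz^{-n}\ge1-\varepsilon\ge1/2$.
\end{proof}

The second corollary makes no geometric assumption. It asks only for the ability to represent linear functions.

\begin{corollary}[coordinate functions]
\label{cor:coordinates}
Let $S\ge1$ and $M=(100Sp)^C$. Suppose that for each $i\le n$ some vector $u_i$ satisfies $\lVert u_i\rVert\le S$ and $\E|u_i\cdot\phi(x)-x_i|\le1/100$. Then the model is $(\gamma,M)$-catastrophic unless $p\ge(6^n/3)^{1/C}/(100S)$.
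\end{corollary}

\begin{proof}
Let $\varepsilon=1/(100S)$, and suppose that the model is an $(M,\varepsilon)$-lookup table with vectors $c_j$. By Markov's inequality, $\sum_i|u_i\cdot\phi(x)-x_i|\le n/50$ with probability at least $1/2$. Hence, with probability at least $1/3$, the input $x$ is within $\ell_1$ distance $3n/100$ of one of the points $(u_i\cdot c_j)_{i\le n}$. An $\ell_1$ ball of that radius has volume $(0.06\,n)^n/n!\le(0.06\,e)^n\le6^{-n}$. Thus $M\ge6^n/3$.
\end{proof}

\begin{remark}
The Spline ANNs of \citet{vdb}, and their ABEL-Splines initialised at zero, represent the coordinate functions exactly with $S=O(\sqrt{nz})$. Those authors also propose sums of low-dimensional lookup tables as a compromise between their two notions of orthogonality. A polynomial-size sum of this kind satisfies the hypothesis as soon as every coordinate is used with $z\ge50$. All of these models are therefore catastrophic in high dimension.
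\end{remark}

\subsection{Stochastic Gradients and Non-Linear Models}

\begin{corollary}[reordering a sample]
\label{cor:sgd}
Suppose that the model is $(\gamma,M)$-catastrophic, $t\ge M$ and $\alpha>0$. Draw a Poisson number of independent inputs, with mean $t/\alpha$. There are a unit error $e_0$ with $L(e_0)\ge1/M$ and a randomised permutation of the sample such that one pass of stochastic gradient descent with step size $\alpha$ ends with expected loss at least $(1-\gamma)L(e_0)$.
\end{corollary}

\begin{proof}
Take the task sequence and $e_0$ for gradient flow. Send each input $x$ to task $k$ with probability $w_k(x)$, and sort by task. The tasks receive independent samples of Poisson sizes $N_k$ with means $m_kt/\alpha$. The expected update on task $k$ is $\E(I-\alpha A_k/m_k)^{N_k}=e^{-tA_k}$. The final error thus has mean $Pe_0$, and Jensen's inequality applies.
\end{proof}

The passage to non-linear models is a standard linearisation estimate \citep{chizat}.

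\begin{corollary}[smooth architectures]
\label{cor:nonlinear}
Suppose that $\nabla_\theta f(\cdot,x)$ has norm at most $1$ and is $\ell$-Lipschitz on the unit ball around $\theta_0$ for every $x$, where $\ell\ge1$. Suppose that the tangent model is $(\gamma,M)$-catastrophic, and let $t\ge M\ge1$. Then there are a task sequence and a target $f(\theta^*,\cdot)$, with $\lVert\theta^*-\theta_0\rVert=\gamma/(20\ell t^{3/2})$, such that gradient flow on the non-linear model retains at least a fraction $1-6\gamma$ of its initial loss. Joint training retains at most a fraction $M/t$.
\end{corollary}

\begin{proof}
Take the task sequence and $e_0$ for gradient flow. Put $s=\gamma/(20\ell t^{3/2})$ and $\theta^*=\theta_0-se_0$. While $\lVert\theta-\theta^*\rVert\le2s$, the gradient of $f$ differs from $\phi$ by at most $3\ell s$, and the residual differs from $(\theta-\theta^*)\cdot\phi$ by at most $6\ell s^2$. The true and tangent vector fields then differ by at most $12\ell s^2$.

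The tangent flow is non-expansive, so the two trajectories stay within $12\ell s^2t<s$ of each other, and the condition $\lVert\theta-\theta^*\rVert\le2s$ persists. At all times, the true residual therefore differs from the tangent residual by at most $18\ell s^2t\le\gamma s/\sqrt t\le\gamma s\sqrt{L(e_0)}$.

For the task sequence, the ratio of final to initial root mean squared error is at least $(\sqrt{1-\gamma}-\gamma)/(1+\gamma)\ge1-3\gamma$. For joint training, Proposition~\ref{prop:energy} bounds the ratio by $(2^{-1/2}+\gamma)(1-\gamma)^{-1}\sqrt{M/t}\le\sqrt{M/t}$.
\end{proof}

\subsection{Pseudo-Rehearsal}

Pseudo-rehearsal mixes the current task with inputs from the whole domain that are labelled by the previous model \citep{robins}. With unlimited pseudo-examples and exact optimisation, it is the rule
\begin{equation}
\label{eq:pseudo}
e_k\in\arg\min_e\Big(t\,\E\big[w_k(e\cdot\phi)^2\big]+\E\big((e-e_{k-1})\cdot\phi\big)^2\Big),
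\end{equation}
in which the real data has weight $tm_k$ relative to the pseudo-examples. The rule depends only on the space of functions spanned by the features, so no bound on the weights is needed.

\begin{corollary}[pseudo-rehearsal]
\label{cor:pseudo}
Let the features span a $p$-dimensional subspace of $L^2([0,1]^n)$ that approximates each coordinate function within $1/100$ in norm. Let $M=(100p^{3/2})^C$, and suppose that $M<6^n/3$. For every $t\ge M$ there are a task sequence and a non-zero initial residual in the subspace for which pseudo-rehearsal retains at least a fraction $1-\gamma$ of the initial loss. Joint training retains a fraction $(1+t)^{-2}$.
\end{corollary}

\begin{proof}
Choose a basis in which $H=I/p$. Equation~\eqref{eq:pseudo} becomes $e_k=(I+ptA_k)^{-1}e_{k-1}$, which is an admissible rule with total time $pt$. Each approximant of a coordinate function has $L^2$ norm at most $1$, so Corollary~\ref{cor:coordinates} applies with $S=\sqrt p$. For joint training, $e_1=e_0/(1+t)$.
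\end{proof}

\begin{remark}
The failure is not caused by giving the pseudo-examples too little weight. Splitting task $k$ into $r=\lceil tm_k\rceil$ equal parts gives the admissible function $h(s)=(1+s/r)^{-r}$, and the real data then never outweighs the pseudo-examples.
\end{remark}

\section{Conclusions}

Exact distal orthogonality was known to be sufficient for memory retention and to be exponentially expensive. This study has shown that no other geometry of the parameter gradients avoids the expense. A tangent model that learns its own targets in every order is approximately a lookup table with polynomially many cells. Such a table cannot represent the linear functions of many variables unless it is exponentially large. Near-orthogonality, sums of low-dimensional tables and pseudo-rehearsal all fall on the catastrophic side of the dichotomy.

This proves the conjecture of \citet{vdb} in the following sense. No smooth model of polynomial size that represents linear functions with polynomially bounded weights can guarantee even a one percent reduction of the loss, for all orders and all targets that it learns jointly, once the training time exceeds a polynomial threshold.

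The result has limits. The bad target depends on the model, and it is open whether it can always be taken from a prescribed class such as the linear functions. For non-linear models the target is close to the initialisation, so guarantees with a fixed absolute error tolerance are not excluded. Such guarantees may well be possible for contrived architectures, since single-example gradient descent on a suitable network can simulate general learning algorithms \citep{abbe}. Optimisers that carry their own memory, and vector-valued outputs, are not covered. Finally, the exponent $C$ produced by the proof is very large. Proposition~\ref{prop:codes} suggests that the number of cells in Theorem~\ref{thm:main} may be close to linear in $p$, which would recover the exponent of the lookup table exactly.

\appendix

\section{Standard Facts}

\begin{lemma}[log-determinants]
\label{lem:logdet}
On positive semidefinite matrices, the function $F(X)=\log\det(I+X)$ is increasing and concave, and it does not increase under compression to a subspace. It satisfies $\tr X(I+X)^{-1}\le F(X)$, and $F(sX)\le sF(X)$ for $s\ge1$. If $D=\sum_rD_r$ with $D_r\succeq0$, then
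$$
\tr\big((I+X)^{-1}-(I+X+D)^{-1}\big)\le F(X+D)-F(X)\le\sum_r\big(F(X+D_r)-F(X)\big).
$$
\end{lemma}

\begin{proof}
The statements before the display are classical. For the display, write
$$
F(X+D)-F(X)=\int_0^1\tr\big((I+X+sD)^{-1}D\big)\,ds .
$$
The left-hand side of the display is the same integral with exponent $-2$, which gives the first inequality. The integral decreases as $X$ increases, which gives the second.
\end{proof}

\begin{lemma}[\citealp{gebelein}]
\label{lem:gebelein}
Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. For square-integrable functions $h,h'$,
$$
|\Cov(h(\xi),h'(\xi'))|\le|\varrho|\sqrt{\operatorname{Var}h(\xi)\operatorname{Var}h'(\xi')} .
$$
If $h$ is even, its Hermite expansion has no linear term, and $|\varrho|$ can be replaced with $\varrho^2$.
\end{lemma}

\begin{lemma}[\citealp{dww}]
\label{lem:ranges}
Let $Z$ be an integrable function with values in a finite-dimensional space. The set $\{\E[\omega Z]:0\le\omega\le1\}$ is convex and compact. If the probability space has no atoms and $w_1,\dots,w_T\ge0$ sum to $1$, then it has a partition into sets $E_k$ with $\E[\one_{E_k}Z]=\E[w_kZ]$ for all $k$.
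\end{lemma}

\section{Construction of Shared Cells}
\label{app:cells}

This appendix proves Lemma~\ref{lem:cells}. A density-increment argument first finds a set of features that is not much larger, in two geometric senses, than any of its large subsets. Stability of the radius produces the vectors $q_i$, and stability of a multiscale volume produces the shared directions.

\subsection{A Stable Set of Features}

For a bounded non-empty set $Y\subset\R^p$, let $R(Y)$ be the radius of the smallest closed ball that contains it. Let $\mathcal X(Y)$ be the closed convex hull of the matrices $(\phi-\phi')(\phi-\phi')^\top$ with $\phi,\phi'\in Y$. Define
$$
\Gamma_\tau(Y)=\max_{X\in\mathcal X(Y)}\log\det(I+\tau X),\qquad\Psi(Y)=\sum_{l\in\mathbb Z}2^{-l}\,\Gamma_{4^l}(Y).
$$
The quantity $\Gamma_\tau$ is a regularised optimal design value \citep{kiefer}, closely related to the maximal information gain of \citet{srinivas}. The quantities $R$, $\Gamma_\tau$ and $\Psi$ all increase with $Y$.

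Call $X\succeq0$ \textit{dominated} if $X\preceq X'$ for some $X'\in\mathcal X(Y)$. The centre $c$ of the smallest ball lies in the closed convex hull of $Y$. By Jensen's inequality, $\int(\phi-c)(\phi-c)^\top d\nu$ is therefore dominated for every measure $\nu$ on $Y$ of mass at most $1$.

\begin{lemma}
\label{lem:psi}
Every dominated $X$ satisfies $\tr X^{1/2}\le2\Psi(Y)$. Moreover, $R(Y)/2\le\Psi(Y)\le18\sqrt p\,R(Y)$.
\end{lemma}

\begin{proof}
For $\alpha>0$,
$$
\alpha/2\le\sum_l2^{-l}\log(1+4^l\alpha^2)\le9\alpha .
$$
The lower bound comes from the term with $u=2^l\alpha\in[1,2)$, and the upper bound from $\log(1+u^2)\le\min(u^2,2\sqrt u)$. Applying the lower bound to the eigenvalues of $X^{1/2}$ proves the first claim. Taking $X=(\phi-\phi')(\phi-\phi')^\top$ shows that $2\Psi$ is at least the diameter of $Y$, and hence at least $R$. Finally, matrices in $\mathcal X(Y)$ have trace at most $4R^2$, so
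\begin{equation}
\label{eq:gamma}
\Gamma_\tau(Y)\le p\log(1+4\tau R^2/p).
\end{equation}
Apply the upper bound with $\alpha=2R/\sqrt p$.
\end{proof}

\begin{definition}[stable set]
A bounded Borel set $Y$ of positive measure is $\delta$-stable if every Borel set $Y'\subset Y$ with $\mu(Y')\ge\delta\mu(Y)$ satisfies $R(Y')\ge(1-\delta)R(Y)$ and $\Psi(Y')\ge(1-\delta)\Psi(Y)$.
\end{definition}

\begin{lemma}
\label{lem:stable}
Let $\delta\in(0,1/2)$, $n_0=\lceil\delta^{-1}\log(648\sqrt p/\varepsilon^3)\rceil$ and $\beta=\delta^{n_0}\varepsilon/2$. If the model is not a $(1/\beta,\varepsilon)$-lookup table, then there is a $\delta$-stable set $Y$ with $\mu(Y)\ge\beta$ and $\varepsilon/3<R(Y)\le\sqrt{2/\varepsilon}$.
\end{lemma}

\begin{proof}
Call a closed ball of radius $\varepsilon/3$ heavy if its measure is at least $\beta$. A maximal disjoint family of heavy balls has at most $1/\beta$ members, and the concentric balls of radius $\varepsilon$ cover every heavy ball. By assumption they leave measure more than $\varepsilon$ uncovered. Remove from the uncovered set the points with $\lVert\phi\rVert^2>2/\varepsilon$.

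The remaining set has measure at least $\varepsilon/2$, and it satisfies $\Psi R\le36\sqrt p/\varepsilon$ by Lemma~\ref{lem:psi}. It meets no heavy ball. Each of its subsets of measure at least $\beta$ therefore has $R>\varepsilon/3$, and so $\Psi R>\varepsilon^2/18$.

While the current set is not $\delta$-stable, replace it with a subset that violates the definition. Each replacement keeps at least a fraction $\delta$ of the measure and multiplies $\Psi R$ by less than $1-\delta$. After $n_0$ replacements the measure would be at least $\beta$ and $\Psi R$ at most $\varepsilon^2/18$, which is impossible. The process thus stops at the required set.
\end{proof}

Note that $1/\beta\le(p/\varepsilon)^{C'}$ for some $C'$ that depends only on $\delta$. From now on $\delta\le1/64$ is sufficiently small in terms of $J$ and $\zeta$ alone, and $Y$ is the set given by Lemma~\ref{lem:stable}. Write $R=R(Y)$, $\Psi=\Psi(Y)$ and $\mu_Y=\mu(\cdot\mid Y)$. Let $c$ be the centre of the smallest ball containing $Y$, and put
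$$
\psi=\phi-c,\qquad\tau_0=\big(\Psi/(64R^2)\big)^2 .
$$

\subsection{Cells With Independent Shifts}

The second-moment argument in the next proof follows the analysis of random projections by \citet{diaconis}.

\begin{lemma}
\label{lem:shifts}
One has $\tau_0\ge2^{-18}/(\delta R^2)$ and $\Gamma_{\tau_0}(Y)\ge2^{-20}/\delta$. There are vectors $q_1,\dots,q_J$ with $\lVert q_i\rVert^2\le\zeta\tau_0$ such that each set
$$
Y_j=\big\{\phi\in Y:|q_i\cdot\phi-\one\{i=j\}|\le\zeta\text{ for all }i\big\}
$$
satisfies $\mu_Y(Y_j)\ge2\delta$.
\end{lemma}

\begin{proof}
Let $\Sigma=\int\psi\psi^\top d\mu_Y$. For a unit vector $u$, the points of $Y$ with $u\cdot\psi\ge\sqrt{2\delta}R$ lie within distance $\sqrt{1-2\delta}\,R<(1-\delta)R$ of $c+\sqrt{2\delta}Ru$. By stability their $\mu_Y$-measure is below $\delta$. The same holds for $-u$, and for the points with $\lVert\psi\rVert\le0.9R$. Hence
$$
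\lVert\Sigma\rVert\le4\delta R^2,\qquad\tfrac34R^2\le\tr\Sigma\le R^2 .
$$
By Lemma~\ref{lem:psi}, $2\Psi\ge\tr\Sigma/\lVert\Sigma\rVert^{1/2}\ge R/(4\sqrt\delta)$. Thus $\tau_0\ge\tau_1$, where $\tau_1=2^{-18}/(\delta R^2)$. Since $\tau_1\lVert\Sigma\rVert\le1$,
$$
\Gamma_{\tau_0}(Y)\ge\log\det(I+\tau_1\Sigma)\ge\tfrac12\tau_1\tr\Sigma\ge2^{-20}/\delta .
$$

Let $\lambda_0=(R^2/(32\Psi))^2=2^{-22}/\tau_0$. The eigenvalues of $\Sigma$ below $\lambda_0$ sum to at most $\sqrt{\lambda_0}\tr\Sigma^{1/2}\le R^2/16$. Intersect the span of the other eigenvectors with $c^\perp$, and let $Q$ be the orthogonal projection onto the result. Then $Q\phi=Q\psi$, the rank of $Q$ is at most $2^{22}\tau_0R^2$, and
$$
\tr Q\Sigma\ge\big(\tfrac34-\tfrac1{16}-4\delta\big)R^2\ge R^2/2 .
$$
As $\lVert Q\phi\rVert\le R$ on $Y$, the set $Y^\circ=\{\phi\in Y:\lVert Q\phi\rVert\ge R/2\}$ has $\mu_Y(Y^\circ)\ge1/3$.

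Draw the $q_i$ independently from $\mathcal N(0,\sigma^2Q/R^2)$ with $\sigma^2=2^{-24}\zeta/J$. By Markov's inequality, all the norm bounds hold with probability at least $3/4$. For $\phi\in Y^\circ$, the numbers $q_i\cdot\phi$ are independent centred Gaussians with standard deviation in $[\sigma/2,\sigma]$. Hence $\phi\in Y_j$ with probability at least some $p_0>0$ that depends only on $J$ and $\zeta$.

For $\phi,\phi'\in Y^\circ$, Lemma~\ref{lem:gebelein} bounds the covariance of the events $\phi\in Y_j$ and $\phi'\in Y_j$ by $4|Q\psi\cdot Q\psi'|/R^2$. The random variable $\mu_Y(Y_j\cap Y^\circ)$ therefore has mean at least $p_0/3$ and variance at most $4(\tr\Sigma^2)^{1/2}/R^2\le8\sqrt\delta$. For small $\delta$, Chebyshev's inequality shows that with probability at least $3/4$ all $J$ of these variables are at least $p_0/6\ge2\delta$.
\end{proof}

\subsection{A Common Scale}

Optimal designs may be concentrated on sets of negligible probability, which the data stream cannot supply in polynomial time. The next lemma avoids this with a bounded-density version of the argument of \citet{kiefer}.

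\begin{lemma}
\label{lem:designs}
For each $j$ there are a Borel set $Y_j'\subset Y_j$ with $\mu_Y(Y_j')\ge\delta$ and probability measures $\nu_{j,l}\le2^{|l|+3}\mu(\cdot\mid Y_j)$, for $l\in\mathbb Z$, such that
$$
\log\det\Big(I+4^l\int\psi\psi^\top d\nu_{j,l}\Big)\ge\tfrac14\,\Gamma_{4^l}(Y_j') .
$$
\end{lemma}

\begin{proof}
Let $\nu_{j,l}$ maximise the left-hand side subject to the density bound. A maximiser exists by Lemma~\ref{lem:ranges}. Let $X=\int\psi\psi^\top d\nu_{j,l}$ and $\lev(\phi)=\psi^\top(I+4^lX)^{-1}\psi$, and call $\phi\in Y_j$ exceptional if $\lev(\phi)>\int\lev\,d\nu_{j,l}$.

The exceptional points have conditional measure below $2^{-|l|-3}$ in $Y_j$. Otherwise $\mu$ conditioned on them would be feasible, and moving towards it would increase the objective. Let $Y_j'$ consist of the points that are exceptional for no $l$. It keeps at least $5/8$ of the measure of $Y_j$.

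By concavity, every $X'$ in the closed convex hull of $\{\psi\psi^\top:\phi\in Y_j'\}$ satisfies
$$
\log\det(I+4^lX')\le\log\det(I+4^lX)+4^l\tr\big((I+4^lX)^{-1}(X'-X)\big)\le\log\det(I+4^lX).
$$
Since $(\psi-\psi')(\psi-\psi')^\top\preceq2\psi\psi^\top+2\psi'\psi'^\top$, each element of $\mathcal X(Y_j')$ is at most $4X'$ for some such $X'$. Lemma~\ref{lem:logdet} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:scale}
There is a scale $\tau=4^l$ with $\tau_0\le\tau\le(160p)^4/R^2$ such that $\Gamma=\Gamma_\tau(Y)$ satisfies $\Gamma_\tau(Y_j')\ge\Gamma/2$ for all $j$, and
\begin{equation}
\label{eq:growth}
\Gamma_{s\tau}(Y)\le100\max(s^{1/4},s^{3/4})\,\Gamma\qquad\text{for all }s>0 .
\end{equation}
\end{lemma}

\begin{proof}
Draw $l$ with probability $2^{-l}\Gamma_{4^l}(Y)/\Psi$, and consider four bad events.
\begin{enumerate}[itemsep=1pt]
\item $4^l<\tau_0$. Equation~\eqref{eq:gamma} gives $\Gamma_{4^l}(Y)\le4^{l+1}R^2$, so the probability is at most $8R^2\sqrt{\tau_0}/\Psi=1/8$.
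\item $2^l>(160p)^2/R$. Equation~\eqref{eq:gamma} gives $\Gamma_{4^l}(Y)\le2p(2^{l+1}R)^{1/2}$, so the probability is at most $R/(16\Psi)\le1/8$.
\item $\Gamma_{4^l}(Y_j')<\Gamma_{4^l}(Y)/2$ for some $j$. The ratio $\Gamma_{4^l}(Y_j')/\Gamma_{4^l}(Y)$ is at most $1$ and has mean $\Psi(Y_j')/\Psi\ge1-\delta$. The probability is thus at most $2J\delta\le1/4$.
\item $\sum_{r\in\mathbb Z}2^{-r-|r|/2}\,\Gamma_{4^{l+r}}(Y)/\Gamma_{4^l}(Y)>24$. The $r$th ratio has mean $2^r$, so the sum has mean $\sum_r2^{-|r|/2}<6$. The probability is at most $1/4$.
\end{enumerate}
Some $l$ avoids all four events. Avoiding the fourth gives Equation~\eqref{eq:growth} with constant $24$ when $s$ is a power of $4$. For general $s$, round up to such a power.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Take $\tau=4^l$ and $\Gamma$ from Lemma~\ref{lem:scale}, the measures $\nu_i=\nu_{i,l}$ from Lemma~\ref{lem:designs}, and the vectors $q_i$ from Lemma~\ref{lem:shifts}. Property (P4) holds because $\tau\ge\tau_0$. The bounds on $R$ give $2^{-19}\varepsilon\le\tau\le9(160p)^4/\varepsilon^2$, and $\nu_i\le2^{|l|+2}\mu/(\delta\beta)$. For a suitable $C_1(J,\zeta)$ it follows that $1/\beta\le M_0$, $\tau\le M_0$ and $\nu_i\le M_0\mu$.

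\medskip\noindent\textit{Each cell has many large eigenvalues.}
Let $s_1=4800^4$, and let $d_i$ be the number of eigenvalues of $\tau\Sigma_i$ that are at least $1/s_1$. An eigenvalue $\lambda<1/s_1$ satisfies $\log(1+\lambda)\le\frac2{s_1}\log(1+s_1\lambda)$. Every eigenvalue satisfies $\log(1+\lambda)\le\log s_1+\log(1+\lambda/s_1)$. Since $\Sigma_i$ is dominated, Lemmas~\ref{lem:designs} and~\ref{lem:scale} give
$$
\frac\Gamma8\le\log\det(I+\tau\Sigma_i)\le\frac2{s_1}\Gamma_{s_1\tau}(Y)+\Gamma_{\tau/s_1}(Y)+d_i\log s_1\le\frac\Gamma{16}+d_i\log s_1 .
$$
Hence $d_i\ge c_1\Gamma$, where $c_1=1/(16\log s_1)$.

\medskip\noindent\textit{The features are short on a subspace of small codimension.}
Let $s_2=(400/c_1)^4$ and $\tau'=\tau/s_2$. Equation~\eqref{eq:growth} gives $\Gamma_{\tau'}(Y)\le c_1\Gamma/4$. Let $X^*$ attain $\Gamma_{\tau'}(Y)$. For $\phi\in Y$ the matrix $\psi\psi^\top$ is dominated, so first-order optimality gives
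$$
\tau'\psi^\top(I+\tau'X^*)^{-1}\psi\le\tr\big(\tau'X^*(I+\tau'X^*)^{-1}\big)\le\Gamma_{\tau'}(Y)\le\Gamma .
$$
Let $V$ be the span of the eigenvectors of $\tau'X^*$ with eigenvalue at most $1$. Its codimension is at most $\Gamma_{\tau'}(Y)/\log2\le c_1\Gamma/2$. For every $\phi\in Y$, the projection of $\psi$ onto $V$ has squared length at most $2s_2\Gamma/\tau$.

\medskip\noindent\textit{The projections.}
Put $d=\lceil c_1\Gamma/4\rceil$. By Lemma~\ref{lem:shifts}, $\Gamma\ge2^{-20}/\delta$. For small $\delta$ this gives $d\ge1/\zeta$ and $d\le c_1\Gamma/2-1$. The span of the top $d_i$ eigenvectors of $\Sigma_i$ therefore meets $V\cap c^\perp$ in dimension at least $d$. Let $\Pi_i$ project onto a $d$-dimensional subspace of this intersection, so that $\Pi_i\phi=\Pi_i\psi$.

Since $\Gamma\le4d/c_1$, properties (P1) and (P2) hold with $C_0=\max(s_1,8s_2/c_1)$. The log-determinant in (P3) is at most $\Gamma_{s\tau}(Y)\le400\,d\,s^{3/4}/c_1$, so (P3) holds with the same absolute constant.
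\end{proof}

\end{document}
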